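\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathbb{E}^{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\li}{\lambda_{\mathrm{imp}}}

\title{An Isoperimetric Formula for Options on\\ Target Volatility Funds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the assets of a target volatility fund have different hedging costs, the seller of an option on the fund must price against the most expensive allocation. We show that under local volatility this control problem reduces, up to an explicit error, to maximizing a line integral over curves of given length. A monotone log-concave payoff enters the latter problem only through that length. For smooth, bounded, non-degenerate and time-homogeneous volatilities and a free allocation, we obtain the implied carry of out-of-the-money calls with error $O(\sqrt T)$ at short maturities $T$, uniformly in the strike. At each fixed maturity the error vanishes as the strike grows. In the same model we then study the Black and Scholes allocation applied path-wise. If the volatilities are analytic and at least two assets have non-zero costs, it is optimal for a call if and only if all the assets with non-zero costs have constant volatility. For small skews its loss is quadratic, with an explicit coefficient. For short-dated out-of-the-money calls it can understate the price by an arbitrarily large factor.
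\end{abstract}

\noindent\textbf{AMS classification codes:} 91G20, 93E20, 60H30.

\tableofcontents

\section{Introduction}

A target volatility strategy (TVS) scales its exposure to a risky basket so that its own volatility stays fixed. Guarantees on such funds are commonly valued with the Black and Scholes (BS) formula at the target volatility. Without hedging costs this practice is exact under continuous rebalancing, see \citet{DiPersio}, and \citet{Torricelli} justifies it approximately when the volatility is estimated from past returns.

Hedging costs were introduced by \citet{Daluiso21,Daluiso23}. If they differ across assets, the drift of the strategy depends on the basket chosen by the manager, and the price becomes the value of a control problem acting on both drift and diffusion. These authors solve it in the BS model, where for a call it is optimal to maximize the drift. Under local volatility (LV) they find that Reinforcement Learning agents do not beat the same rule applied path-wise, which they call the baseline, although the Hamilton-Jacobi-Bellman equation contains an additional term. They leave open what the optimum is, why the agents do not improve on the baseline, and which market data or payoffs move the optimum far from it.

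In this paper we address these questions for any number of assets. The ratios of hedging costs to volatilities define a vector field $\vartheta$ on the space of asset prices. Let $\Lambda(\ell)$ be the largest line integral of $\vartheta$ along a curve of length $\ell$ leaving the spot. Theorem~\ref{thm:main} states that, for a bounded Lipschitz field and a payoff which is monotone and log-concave in the logarithm of the fund,
\[
\text{worst-case price}\;\approx\;\text{BS price with excess drift }\ \bs\,\Lambda(\ell)/\ell .
\]
Here $\bs$ is the target volatility and $\ell$ is $\bs T$ times the BS elasticity of the option. The error bound is explicit, holds at every maturity, and involves the number of assets only through norms of the coefficients. It is informative when $\ell$ is large compared with $\sqrt T$. For calls in a regular time-homogeneous LV model with free allocation, the formula gives the limiting implied carry at short maturities, uniformly over out-of-the-money strikes, and at large strikes for any fixed maturity. The short-maturity limit at a fixed strike extends to general diffusion models with bounded Lipschitz coefficients.

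In the same LV setting we then assess the baseline. With analytic volatilities and at least two assets with non-zero costs, it is strictly sub-optimal for every call unless all such assets have a flat smile (Theorem~\ref{thm:rigid}). For small skews the loss is of second order, and it is governed by the dispersion across assets of the product of hedging cost and skew (Theorem~\ref{thm:gap}). This offers an explanation of the numerical evidence. Away from the money, the ratio of the two prices is not bounded over LV models (Proposition~\ref{prop:otm}).

Our formula plays for the implied carry the role that the formula of \citet{BBF} plays for the implied volatility. Without control, it is classical that the work of the drift along the minimal geodesic enters the prefactor of the heat kernel \citep{Molchanov}. For one asset, this line integral is the interest-rate correction found in \citet{Gatheral} and \citet{PirjolZhu}. In our problem the volatility target makes all curves of the same length equally likely on the exponential scale, so that it is the prefactor which is optimized. We use the logarithmic transformation of \citet{Fleming} in the entropic form of \citet{Follmer}, \citet{BoueDupuis} and \citet{Lehec}, together with Hessian bounds for log-concave functions of the kind exploited by \citet{MikulincerShenfeld}. The correction to the baseline is a hedging demand in the sense of \citet{Merton}. Myopic rules are known to be first-order optimal for utility maximization with a slow factor, see \citet{FouqueHu}.

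Section~\ref{sec:tvs} sets up the model. Section~\ref{sec:pricing} proves the pricing formula and solves the isoperimetric problem in two cases. Section~\ref{sec:baseline} is devoted to the baseline.

\section{Target Volatility Strategy}\label{sec:tvs}

\subsection{The Controlled Price Process}

Let $W$ be a $d$-dimensional Brownian motion under the risk-neutral measure $\mathbb{Q}$, with its augmented filtration. The $n$ risky assets follow
\[
dS^i_t/S^i_t=(r-\mu^i_t)\,dt+\nu^i_t\cdot dW_t ,
\]
where $\mu^i$ is the hedging cost, or cost of carry, of the $i$-th asset. With basket weights $\alpha_t$ and a running fee $\phi$, the dynamics of the TVS obtained by \citet{Daluiso21} are
\[
\frac{dI_t}{I_t}=\Big(r-\phi-\bs\,\frac{\alpha_t\cdot\mu_t}{\|\nu_t^\top\alpha_t\|}\Big)dt+\bs\,\frac{\nu_t^\top\alpha_t}{\|\nu_t^\top\alpha_t\|}\cdot dW_t .
\]
We take $r$ and $\phi$ constant and omit the discount factor. Throughout the paper we assume that $\nu_t\theta_t=-\mu_t$ for a progressive process $\theta$ with $\|\theta_t\|\le\bl$. In terms of the unit vector $u_t\coloneqq\nu_t^\top\alpha_t/\|\nu_t^\top\alpha_t\|$ we have
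\[
I_T=Fe^{\bs X_T-\bs^2T/2},\qquad X_t=X^u_t\coloneqq\int_0^tu_s\cdot(dW_s+\theta_s\,ds),\qquad F\coloneqq I_0e^{(r-\phi)T}.
\]

A strategy is a progressive process $u$ with values in a fixed non-empty closed subset $U$ of the unit sphere. The allocation is \emph{free} if $U$ is the whole sphere. When correlations are constant, proper subsets describe sign constraints on the weights and non-traded risk factors. We write the payoff as $\Phi(X_T)$, so that the worst-case price is
\[
V\coloneqq\sup_uJ(u),\qquad J(u)\coloneqq\E\big[\Phi(X^u_T)\big].
\]

We denote by $B$ a standard scalar Brownian motion. Under the equivalent measure which makes $W+\int\theta\,dt$ a Brownian motion, every $X^u$ has the law of $B$. Hence the law of $X^u_T$ is equivalent to the Lebesgue measure, and the Cauchy-Schwarz inequality gives, for every Borel function $\psi$,
\begin{equation}\label{eq:girsanov}
\E|\psi(X_T^u)|\le e^{\bl^2T/2}\,\|\psi(B_T)\|_2 .
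\end{equation}

\subsection{The Carry Field}

By \emph{the LV model} we mean the following specification. We have $d=n$, the vector $\mu\neq0$ is constant, and $\nu_t=\operatorname{diag}(\sigma_i(S^i_t))\,\Gamma$, where $C=\Gamma\Gamma^\top$ is an invertible correlation matrix. Each function $x\mapsto\sigma_i(e^x)$ is of class $C^2$, is bounded below by a positive constant, and is bounded together with its first two derivatives.

We introduce the Lamperti coordinates $z_i(S)\coloneqq\int_{S_0^i}^{S}ds/(s\sigma_i(s))$ and the process $Y_t\coloneqq\Gamma^{-1}z(S_t)$. By It\^o's formula,
\begin{equation}\label{eq:lamperti}
Y_t=W_t+\int_0^tb_s\,ds,\qquad(\Gamma b)_i=\frac{r-\mu_i}{\sigma_i}-\frac{\sigma_i+S^i\sigma_i'}{2},
\end{equation}
and $b$ is bounded. We regard $m_i\coloneqq-\mu_i/\sigma_i$ as a function of $z_i\in\R$. Then
\begin{equation}\label{eq:field}
\theta_t=\vartheta(Y_t),\qquad\vartheta(y)\coloneqq\Gamma^{-1}m(\Gamma y),\qquad m_i'=\mu_i\,\frac{d\log\sigma_i}{d\log S^i}.
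\end{equation}
We call $\vartheta$ the \emph{carry field} and $m_i'$ the \emph{carry skew} of asset $i$. The norm of $\vartheta$ is bounded and bounded away from zero.

The main estimate uses only the following property.

\medskip
\noindent\textbf{Assumption (A).} There are a field $\vartheta:\R^d\to\R^d$ with $\|\vartheta\|\le\bl$, a matrix $A$ with Frobenius norm $\eta$, and a constant $\beta$ such that
\[
\|\vartheta(y)-\vartheta(y')\|\le\|A(y-y')\|,\qquad\|\theta_t-\vartheta(W_t)\|\le\beta\quad\text{for }t\le T .
\]

The LV model satisfies (A) with $A=\|\Gamma^{-1}\|\operatorname{diag}(\sup|m_i'|)\,\Gamma$, where $\|\cdot\|$ applied to a matrix is the operator norm. Since the rows of $\Gamma$ are unit vectors, we can take
\[
\eta^2=\|C^{-1}\|\sum_i\sup|m_i'|^2,\qquad\beta=\eta\,T\max_i\sup|(\Gamma b)_i| .
\]

\section{Derivative Pricing}\label{sec:pricing}

\subsection{European Payoffs and Their Length}

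A payoff $\Phi:\R\to[0,\infty)$ is \emph{admissible} if it is non-decreasing, log-concave and not constant. Such a function grows at most exponentially. The main example is the call,
\[
(I_T-K)^+=K\big(e^{\bs(X_T-k)}-1\big)^+,\qquad k\coloneqq\frac1{\bs}\log\frac KF+\frac{\bs T}2 .
\]
Digital calls and call spreads are admissible too. Puts become admissible once we replace $X$ by $-X$ and $U$ by $-U$.

The BS price with constant drift $\lambda$ is
\[
v^\lambda(t,x)\coloneqq\E\,\Phi\big(x+\lambda(T-t)+B_{T-t}\big),\qquad\BS(\lambda)\coloneqq v^\lambda(0,0).
\]
Since $\int u\cdot dW$ is a Brownian motion, we have $\BS(-\bl)\le J(u)\le\BS(\bl)$. Thus there is a unique $\li\in[-\bl,\bl]$ with $V=\BS(\li)$, which we call the \emph{implied carry}.

For $t<T$ the function $w\coloneqq\log v^\lambda$ satisfies
\begin{equation}\label{eq:w}
w_t+\lambda w_x+\tfrac12w_{xx}+\tfrac12w_x^2=0,\qquad w_x>0,\qquad-\frac1{T-t}\le w_{xx}\le0 .
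\end{equation}
The upper bound on $w_{xx}$ holds because a convolution of log-concave functions is log-concave \citep{Prekopa}. The lower bound holds because $v^\lambda(t,x)e^{x^2/(2(T-t))}$ is a Laplace transform of a positive measure, hence log-convex in $x$.

We define the \emph{length} of the payoff by
\[
\ell\coloneqq T\,\partial_x\log v^0(0,0)=\frac{\E[B_T\Phi(B_T)]}{\E[\Phi(B_T)]}>0 .
\]
As $v^\lambda(0,x)=v^0(0,x+\lambda T)$, the bounds \eqref{eq:w} give
\begin{equation}\label{eq:slope}
\frac{d}{d\lambda}\log\BS(\lambda)=Tw_x(0,0),\qquad|Tw_x(0,0)-\ell|\le|\lambda|T .
\end{equation}

\begin{lemma}\label{lem:call}
The length $\ell(k)$ of a call satisfies $\ell(k)\ge\E[B_T\mid B_T>k]$. If $k\ge0$, then $k\le\ell(k)\le k+\sqrt{2T}+\bs T$.
\end{lemma}

\begin{proof}
Given $B_T>k$, the variables $B_T$ and $\Phi(B_T)$ are positively correlated, which proves the lower bounds. Next, $\ell(k)-k$ is the mean of a variable $Z>0$ with density proportional to $(e^{\bs z}-1)e^{-(k+z)^2/(2T)}$. An integration by parts and the inequality $x/(1-e^{-x})\le1+x$ yield
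\[
\frac{\E[Z(k+Z)]}T=1+\E\Big[\frac{\bs Z}{1-e^{-\bs Z}}\Big]\le2+\bs\,\E Z .
\]
For $k\ge0$ we deduce $(\E Z)^2\le2T+\bs T\,\E Z$, and the upper bound follows.
\end{proof}

\subsection{The Isoperimetric Problem}

Under (A) we consider Lipschitz curves in $\R^d$ and set
\begin{equation}\label{eq:dido}
\Lambda(\ell)\coloneqq\sup\Big\{\int_0^\ell\vartheta(\gamma_s)\cdot\dot\gamma_s\,ds\ :\ \gamma_0=0,\ \dot\gamma_s\in U\ \text{a.e.}\Big\},\qquad\lambda_*(\ell)\coloneqq\frac{\Lambda(\ell)}\ell ,
\end{equation}
with $\lambda_*(0)\coloneqq\max_{u\in U}u\cdot\vartheta(0)$. The number $\lambda_*(0)$ is the solution of the BS problem with coefficients frozen at the spot.

\begin{lemma}\label{lem:curves}
Under {\rm(A)} the following statements hold.
\begin{enumerate}
\item[(i)] We have $|\lambda_*|\le\bl$. The function $\Lambda$ is $\bl$-Lipschitz and $\lambda_*$ is $\eta$-Lipschitz.
\item[(ii)] The supremum in \eqref{eq:dido} can be restricted to curves with $\vartheta(0)\cdot\dot\gamma\ge\lambda_*(0)-4\eta\ell$ a.e., and every maximizer has this property.
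\item[(iii)] Let $\gamma$ and $\zeta$ be absolutely continuous curves on $[0,T]$ starting at $0$, of lengths $L$ and $D$. Suppose that $\dot\gamma$ is a.e.\ a positive multiple of an element of $U$. Then
\[
\int_0^T\vartheta(\gamma+\zeta)\cdot d\gamma-L\lambda_*(\ell)\le\kappa\,\big(D+|L-\ell|\big)
\]
with $\kappa=\eta L$. If the allocation is free, we can take $\kappa=\min\{\eta L,2\bl\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound is clear, and the second follows by truncating or prolonging a curve. For the third we rescale the parameter:
\begin{equation}\label{eq:rescaled}
\lambda_*(\ell)=\sup_{u:[0,1]\to U}\int_0^1\vartheta\Big(\ell\int_0^su\Big)\cdot u_s\,ds .
\end{equation}
Each integral on the right is $\eta$-Lipschitz in $\ell$.

(ii) Suppose that $\vartheta(0)\cdot u_s<\lambda_*(0)-4\eta\ell$ on a set of measure $p>0$. On this set we replace $u_s$ by a maximizer of $u\cdot\vartheta(0)$. In \eqref{eq:rescaled} the contribution of $\vartheta(0)$ increases by more than $4\eta\ell p$. The curve moves by at most $2\ell p$, and $\|\vartheta-\vartheta(0)\|\le\eta\ell$ along it. Hence the contribution of $\vartheta-\vartheta(0)$ changes by at most $4\eta\ell p$, and the new curve is strictly better.

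(iii) Since $\|\zeta\|\le D$, the integral is at most $\Lambda(L)+\eta LD$. By (i), $\Lambda(L)-L\lambda_*(\ell)\le\eta L|L-\ell|$. In the free case $\gamma+\zeta$ is itself a competitor, and its length differs from $L$ by at most $D$. Writing $d\gamma=d(\gamma+\zeta)-d\zeta$, we bound the integral by $\Lambda(L)+2\bl D$. Finally,
\[
\Lambda(L)-L\lambda_*(\ell)=\Lambda(L)-\Lambda(\ell)-(L-\ell)\lambda_*(\ell)\le2\bl\,|L-\ell|.\qedhere
\]
\end{proof}

\subsection{Entropic Form of the Control Problem}\label{sec:entropy}

Here we only use the bound $\|\theta\|\le\bl$. We fix $\lambda\in[-\bl,\bl]$ and set
\[
\delta\coloneqq\sqrt T+\bl T .
\]
We first remove the singularity of $w$ at maturity by convolving $\Phi$ with a centred Gaussian density of small variance, while keeping the number $\ell$ of the original payoff. Then \eqref{eq:w} still holds, $w$ is smooth up to $T$, and $w_{xx}$ is bounded. By \eqref{eq:slope}, $|Tw_x(0,0)-\ell|\le\delta$ when the variance is small enough. As the variance vanishes $\BS(\lambda)$ converges, and by \eqref{eq:girsanov} so does $J(u)$, uniformly in $u$. None of the estimates below depends on the variance. We therefore work with the smoothed payoff whenever we use the next lemma.

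A progressive process $h$ is a \emph{tilt} if the stochastic exponential of $\int h\cdot dW$ is a martingale on $[0,T]$ and the measure $\mathbb{P}$ that it defines satisfies $\EP\int_0^T\|h\|^2dt<\infty$. Then $\hat W\coloneqq W-\int h\,dt$ is a $\mathbb{P}$-Brownian motion. The measures so obtained are exactly those equivalent to $\mathbb{Q}$ with finite relative entropy, and the entropy equals $\frac12\EP\int_0^T\|h\|^2dt$ \citep{Follmer}. Any progressive $h$ with at most linear growth in $(X_t,W_t)$ is a tilt, by Novikov's criterion on short intervals and Gronwall's lemma.

Given a strategy $u$ and a tilt $h$, we define
\[
g_t\coloneqq w_x(t,X_t),\qquad f_t\coloneqq u_t\cdot\theta_t-\lambda,\qquad c_t\coloneqq h_t-g_tu_t,\qquad D\coloneqq\int_0^T\|c_t\|\,dt .
\]
In the rest of this section $\|\cdot\|_2$ is the norm of $L^2(\mathbb{P})$.

\begin{lemma}\label{lem:entropy}
For every strategy,
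\begin{equation}\label{eq:entropy}
\log\frac{J(u)}{\BS(\lambda)}=\max_h\EP[\Xi],\qquad\Xi\coloneqq\int_0^T\Big(g_tf_t-\frac12\|c_t\|^2\Big)dt .
\end{equation}
For every tilt there is a random variable $R\ge0$ such that
\begin{equation}\label{eq:speed}
G\coloneqq\int_0^T\Big|g_t-\frac\ell T\Big|\,dt\le D+R,\qquad\|R\|_2\le3\delta .
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality, $\log J(u)\ge\EP\log\Phi(X_T)-\frac12\EP\int\|h\|^2dt$. Equality holds for the measure with density $\Phi(X_T)/J(u)$, which is equivalent to $\mathbb{Q}$ and has finite entropy. It\^o's formula and \eqref{eq:w} give
\begin{align}
dw(t,X_t)&=\big(g_tf_t+g_t\,u_t\cdot h_t-\tfrac12g_t^2\big)dt+g_t\,u_t\cdot d\hat W_t,\nonumber\\
dg_t&=w_{xx}(t,X_t)\big((f_t+u_t\cdot c_t)\,dt+u_t\cdot d\hat W_t\big).\label{eq:dg}
\end{align}
Since $w_x$ has linear growth and $\sup_t|X_t|\in L^2(\mathbb{P})$, the stochastic integrals are martingales. Completing the square in the first equation proves \eqref{eq:entropy}.

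Let $Z$ be the martingale part of $g-g_0$. By \eqref{eq:w}, $\|Z_t\|_2\le(T-t)^{-1/2}$ and
\[
|g_t-g_0|\le\int_0^t\frac{2\bl+\|c_s\|}{T-s}\,ds+|Z_t| .
\]
Integrating in $t$, we obtain $G\le D+R$ with $R\coloneqq\delta+2\bl T+\int_0^T|Z_t|\,dt$. Its norm is at most $\delta+2\bl T+2\sqrt T=3\delta$.
\end{proof}

The meaning of the lemma is that, on the scenarios which matter for the payoff, the market moves in the direction $u_t$ chosen by the manager at a nearly constant speed $\ell/T$. The manager therefore selects a curve of length $\ell$.

\subsection{The Pricing Formula}

\begin{theorem}\label{thm:main}
Assume {\rm(A)}, let $T>0$, and let $\Phi$ be an admissible payoff of length $\ell$. Set $\mathcal{E}\coloneqq(\ell+6\delta)(32\eta\delta+\beta)$. If the allocation is free, then
\[
-\mathcal{E}\le\log\frac V{\BS(\lambda_*(\ell))}\le\mathcal{E}.
\]
For a general set $U$ the same holds with the upper bound replaced by $\mathcal{E}+16\eta^2T\ell^2$. In both cases a deterministic strategy $u$ satisfies the lower bound. If $\gamma^*$ is a maximizer in \eqref{eq:dido}, we can take $u_t=\dot\gamma^*(\ell t/T)$.
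\end{theorem}

\begin{proof}
Let $\lambda=\lambda_*(\ell)$. If $\eta T>1/16$, then by \eqref{eq:slope} every strategy satisfies
\[
\Big|\log\frac{J(u)}{\BS(\lambda)}\Big|\le2\bl(\ell+\delta)\le32\eta\delta(\ell+\delta)\le\mathcal{E}.
\]
Hence we assume $\eta T\le1/16$. Given a strategy and a tilt, we decompose
\[
W=\gamma+\zeta+\hat W,\qquad\gamma_t\coloneqq\int_0^tg_su_s\,ds,\qquad\zeta_t\coloneqq\int_0^tc_s\,ds .
\]
The length $L$ of $\gamma$ satisfies $|L-\ell|\le D+R$ by \eqref{eq:speed}. By (A) and Doob's inequality,
\begin{equation}\label{eq:noise}
\|\theta_t-\vartheta(\gamma_t+\zeta_t)\|\le N\coloneqq\min\Big\{2\bl,\ \beta+\sup_{s\le T}\|A\hat W_s\|\Big\},\qquad\|N\|_2\le\beta+2\eta\delta .
\end{equation}

\emph{Upper bound.} We apply Lemma~\ref{lem:curves}(iii) on each path and use $\int\|c\|^2dt\ge D^2/T$:
\begin{equation}\label{eq:pathwise}
\Xi\le\kappa\,(2D+R)+LN-\frac{D^2}{2T}.
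\end{equation}
In the free case $\kappa^2\le2\bl\eta L$, so that
\[
2\kappa D\le\frac{D^2}{4T}+4T\kappa^2\le\frac{D^2}{4T}+8\eta\delta L .
\]
For a general $U$ we have instead
\[
2\kappa D\le2\eta(\ell+R)D+2\eta D^2\le\frac{D^2}{4T}+8\eta^2T(\ell+R)^2 .
\]
Let $R'\coloneqq\eta(R+8\delta)+N$. Since $\kappa\le\eta L$ and $L\le\ell+R+D$, in the free case we get
\[
\Xi\le LR'-\frac{D^2}{4T}\le(\ell+R)R'+T(R')^2 .
\]
We have $\|R'\|_2\le13\eta\delta+\beta$, and also $T\|R'\|_2\le11\eta T\delta+2\bl T\le3\delta$. Therefore
\[
\EP[\Xi]\le(\ell+6\delta)(13\eta\delta+\beta).
\]
For a general $U$ we must add $8\eta^2T(\ell+3\delta)^2\le16\eta^2T\ell^2+9\eta\delta^2$. Both upper bounds follow from \eqref{eq:entropy}.

\emph{Lower bound.} We choose a curve $\gamma^*$ as in Lemma~\ref{lem:curves}(ii) whose integral is at least $\Lambda(\ell)-\eta\delta\ell$. This is possible also for $\eta=0$, when the supremum is attained. We set
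\[
u_t\coloneqq\dot\gamma^*(\ell t/T),\qquad\bar\gamma_t\coloneqq\gamma^*(\ell t/T),\qquad\bar f_t\coloneqq u_t\cdot\vartheta(\bar\gamma_t)-\lambda .
\]
Then $\frac\ell T\int\bar f\,dt\ge-\eta\delta\ell$, and $|\bar f|\le6\eta\ell$ by Lemma~\ref{lem:curves}(i)--(ii). We use the tilt $h=gu$, for which $c=0$. By \eqref{eq:speed}, $\|\gamma_t-\bar\gamma_t\|\le G\le R$, so that $|f-\bar f|\le\eta R+N$. Hence
\[
\Xi\ge-\eta\delta\ell-6\eta\ell R-(\ell+R)(\eta R+N).
\]
The expectation is at least $-19\eta\delta\ell-(\ell+3\delta)(5\eta\delta+\beta)\ge-\mathcal{E}$.
\end{proof}

The error $\mathcal{E}$ vanishes when $\theta$ is constant. It is linear in $\ell$, whereas freezing the coefficients at the spot changes $\Lambda(\ell)$ by a term which can be of order $\eta\ell^2$. For calls, we write $\li(k,T)$ for the implied carry.

\begin{corollary}\label{cor:calls}
Assume {\rm(A)}, a free allocation and $(\bl+\bs)\sqrt T\le1$. There is a numerical constant $c_0$ such that
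\[
\sup_{k\ge0}\big|\li(k,T)-\lambda_*(k)\big|\le c_0\big(\eta\sqrt T+\beta\big).
\]
\end{corollary}

\begin{proof}
For a call the derivative of $\log\BS(\lambda)$ is $\ell(k-\lambda T)$. If $|\lambda|\le\bl$, by Lemma~\ref{lem:call} it is at least $\E[B_T\mid B_T>k-\sqrt T]\ge c_1(k+\sqrt T)$, with $c_1>0$ numerical. Moreover $\delta\le2\sqrt T$ and $0\le\ell-k\le3\sqrt T$. Thus Theorem~\ref{thm:main} gives $|\li-\lambda_*(\ell)|\le15c_1^{-1}(64\eta\sqrt T+\beta)$. By Lemma~\ref{lem:curves}(i), $|\lambda_*(\ell)-\lambda_*(k)|\le3\eta\sqrt T$.
\end{proof}

\subsection{Large Strikes}

Far from the money the maturity does not need to be small.

\begin{theorem}\label{thm:wings}
In the LV model with free allocation, for every fixed $T>0$,
\[
\lim_{k\to\infty}\big(\li(k,T)-\lambda_*(k)\big)=0 .
\]
\end{theorem}

\begin{proof}
The difference $\ell-k$ is bounded, so $\lambda_*(\ell)-\lambda_*(k)=O(1/k)$. The derivative of $\log\BS$ on $[-\bl,\bl]$ is at least $k-\bl T$. It is therefore enough to show that $\log(V/\BS(\lambda))=o(\ell)$ for $\lambda=\lambda_*(\ell)$. We keep the notation of the proof of Theorem~\ref{thm:main}.

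Let $\hat W^j$ be the linear interpolation of $\hat W$ on $j$ equal time steps. Lemma~\ref{lem:curves}(iii) is a path-wise statement, so we can apply it with $\zeta+\int b\,dt+\hat W^j$ in place of $\zeta$. The length of this curve is at most $D+D_j$, where $\EP D_j$ is bounded uniformly in $k$, $u$ and $h$. By \eqref{eq:lamperti}, we can then replace $N$ by $N_j\coloneqq\min\{2\bl,\eta\sup_t\|\hat W_t-\hat W^j_t\|\}$. In place of \eqref{eq:pathwise} we obtain
\[
\Xi\le2\bl(2D+D_j+R)+\ell N_j+2\bl(D+R)-\frac{D^2}{2T}.
\]
The terms in $D$ are together bounded above by a constant. Hence the upper limit of $\ell^{-1}\log(V/\BS(\lambda))$ is at most $\EP N_j$, which does not depend on the tilt and vanishes as $j\to\infty$.

For the lower limit we take a curve $\gamma^*$ with integral at least $\Lambda(\ell)-1$, and define $u$, $\bar\gamma$ and $\bar f$ as before. For $\tau\in(0,T)$ we use the tilt
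\[
h_t=\frac\ell Tu_t-b_t-j(Y_t-\bar\gamma_t)\quad\text{for }t\le T-\tau,\qquad h_t=g_tu_t\quad\text{for }t>T-\tau .
\]
Up to time $T-\tau$, the difference $Y-\bar\gamma$ is an Ornstein-Uhlenbeck process under $\mathbb{P}$, with $\EP\|Y_t-\bar\gamma_t\|^2\le n/(2j)$. On that interval $|w_{xx}|\le1/\tau$ and
\[
c=-(g-\ell/T)u-b-j(Y-\bar\gamma).
\]
Since $|g_0-\ell/T|\le\delta/T$, Gronwall's lemma applied to \eqref{eq:dg} bounds $\|g_t-\ell/T\|_2$ there, uniformly in $k$. Hence $\EP\int_0^T\|c\|^2dt$ is bounded uniformly in $k$, and by \eqref{eq:speed} so is $\EP G$. It follows that
\[
\EP[\Xi]\ge\frac\ell T\,\EP\int_0^Tf_t\,dt-O(1)\ge-\ell\Big(\eta\sqrt{\frac n{2j}}+\frac{2\bl\tau}T\Big)-O(1).
\]
We divide by $\ell$ and let $k\to\infty$. Then we let $j\to\infty$ and $\tau\to0$.
\end{proof}

\subsection{General Diffusion Models}

At a fixed moneyness we can also allow stochastic volatility. Suppose that
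\begin{equation}\label{eq:general}
\theta_t=\vartheta(Y_t),\qquad dY_t=b_t\,dt+\Sigma(Y_t)\,dW_t ,
\end{equation}
where the factor $Y$ has any dimension, $b$ is bounded and progressive, and $\vartheta$ and $\Sigma$ are bounded and Lipschitz. We define
\[
\Lambda(k)\coloneqq\sup\Big\{\int_0^k\vartheta(y_s)\cdot u_s\,ds\ :\ \dot y_s=\Sigma(y_s)u_s,\ y_0=Y_0,\ u_s\in U\Big\},
\]
which agrees with \eqref{eq:dido} in the LV model. For a Lipschitz map $e$ with values in $U$, we denote by $\Lambda_e(k)$ the value of the integral when $u_s=e(y_s)$.

\begin{theorem}\label{thm:general}
In the model \eqref{eq:general}, for a call with fixed $k>0$, as $T\to0$ we have
\[
\log\frac V{\BS(0)}=\Lambda(k)+O(\sqrt T),\qquad\log\frac{J(e(Y))}{\BS(0)}=\Lambda_e(k)+O(\sqrt T).
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:entropy} with $\lambda=0$, noting that $\ell=k+O(\sqrt T)$. All the estimates are uniform in $u$. The left side of \eqref{eq:entropy} is bounded below by \eqref{eq:slope}, while $\Xi\le\bl(\ell+R+D)-D^2/(2T)$. Hence $\|D\|_2=O(\sqrt T)$ for the maximizing tilt. The same is trivially true for the tilt $h=gu$. In both cases $\|G\|_2=O(\sqrt T)$.

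Let $y$ solve $\dot y_t=(\ell/T)\Sigma(y_t)u_t$ on each path, with $y_0=Y_0$. Then
\[
Y_t-y_t=\frac\ell T\int_0^t\big(\Sigma(Y)-\Sigma(y)\big)u\,ds+\int_0^t\Big(b+\Sigma(Y)\Big(c+\Big(g-\frac\ell T\Big)u\Big)\Big)ds+\int_0^t\Sigma(Y)\,d\hat W .
\]
The suprema of the last two terms are $O(\sqrt T)$ in $L^2(\mathbb{P})$. By Gronwall's lemma so is $\sup_t\|Y_t-y_t\|$. For both tilts we deduce
\[
\EP\int_0^Tg_tf_t\,dt=\EP\Big[\frac\ell T\int_0^T\vartheta(y_t)\cdot u_t\,dt\Big]+O(\sqrt T).
\]
The bracket is at most $\Lambda(\ell)$, and for a suitable deterministic $u$ it is at least $\Lambda(\ell)-\sqrt T$. The maximizing tilt gives the upper bound, once the term $\|c\|^2$ is dropped, and $h=gu$ gives the lower bound. For $u=e(Y)$ we argue in the same way with $\dot y=(\ell/T)\Sigma(y)e(y)$, since $\Sigma e$ and $\vartheta\cdot e$ are Lipschitz, and the bracket becomes $\Lambda_e(\ell)$. Finally, $\Lambda$ and $\Lambda_e$ are $\bl$-Lipschitz.
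\end{proof}

\subsection{Closed Form Solutions}

We return to the LV model with free allocation, and we parameterize curves on $[0,1]$. Problem \eqref{eq:dido} is a relative of Dido's problem, whose extremals are trajectories of a charged particle in a magnetic field \citep{Montgomery}. Here the magnetic field is the antisymmetric part of the Jacobian $M\coloneqq\nabla\vartheta=\Gamma^{-1}\operatorname{diag}(m_i')\Gamma$. In the coordinates $z$ its entries are $(C^{-1})_{ij}(m_j'-m_i')$.

\begin{proposition}\label{prop:closed}
In the LV model with free allocation the supremum \eqref{eq:dido} is attained. For $\ell>0$, every maximizer run at constant speed satisfies, for some $\rho>0$,
\begin{equation}\label{eq:lorentz}
\rho\,\ddot\gamma=\big(M(\gamma)-M(\gamma)^\top\big)\dot\gamma,\qquad\rho\,\dot\gamma_1=\vartheta(\gamma_1).
\end{equation}
\begin{enumerate}
\item[(i)] If the assets are uncorrelated, the maximizers are segments and
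\[
\Lambda(\ell)=\max_{\|z\|\le\ell}\ \sum_i\int_0^{z_i}m_i(s)\,ds .
\]
\item[(ii)] Suppose that each $\sigma_i$ is a power function of the price on the range $|z_i|\le\ell$, so that $M$ is constant there, and that $2\ell\|M\|<\|\vartheta(0)\|$. Define
\[
E_\rho\coloneqq\int_0^1e^{-s(M-M^\top)/\rho}\,ds,\qquad\omega_\rho\coloneqq(\rho-ME_\rho)^{-1}\vartheta(0).
\]
Then $\|\omega_\rho\|=\ell$ for some $\rho>\|M\|$, and for this $\rho$
\[
\Lambda(\ell)=\tfrac12\big(\rho\ell^2+\vartheta(0)\cdot E_\rho\omega_\rho\big),\qquad\dot\gamma^*_s=e^{-(1-s)(M-M^\top)/\rho}\,\omega_\rho .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The line integral is weakly continuous on the ball $\{\gamma_0=0,\ \int_0^1\|\dot\gamma\|^2\le\ell^2\}$, so it has a maximizer. Since $\vartheta$ never vanishes, a curve shorter than $\ell$ can be prolonged with a strict gain. Thus a maximizer has length $\ell$, hence constant speed, and the maximum is $\Lambda(\ell)$. The multiplier rule gives
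\[
\rho\dot\gamma_s=\vartheta(\gamma_s)+\int_s^1M(\gamma_t)^\top\dot\gamma_t\,dt
\]
with $\rho\ge0$. Letting $s\to1$ shows that $\rho>0$, and then this identity is equivalent to \eqref{eq:lorentz}.

In case (i), $M$ is symmetric and $\vartheta\cdot dy=\sum_im_i(z_i)\,dz_i$ is exact.

In case (ii) we have $\|E_\rho\|\le1$. On $\rho>\|M\|$ the function $\|\omega_\rho\|$ is continuous, is at least $\|\vartheta(0)\|/(\rho+\|M\|)$, and vanishes at infinity. Hence it takes the value $\ell$. The stated curve then has speed $\ell$ and solves \eqref{eq:lorentz}. Since $\int M\gamma\cdot\dot\gamma\le\frac12\|M\|\int\|\dot\gamma\|^2$, the quadratic functional
\[
\int_0^1(\vartheta(0)+M\gamma)\cdot\dot\gamma\,ds-\frac\rho2\int_0^1\|\dot\gamma\|^2ds
\]
is concave. Its critical point $\gamma^*$ is therefore a global maximizer, and it also maximizes the line integral on the ball. At a critical point the functional equals half of its linear part $\vartheta(0)\cdot\gamma^*_1$, and $\gamma_1^*=E_\rho\omega_\rho$.
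\end{proof}

\section{The Baseline Strategy}\label{sec:baseline}

In this section we consider calls in the LV model with free allocation. We set
\[
a\coloneqq\|\vartheta\|,\qquad e\coloneqq\vartheta/a,\qquad\nabla a=\chi e+\xi\quad\text{with }\xi\perp e .
\]
The fields $e$, $\chi$ and $\xi$ are bounded and Lipschitz. The baseline of \citet{Daluiso21} has weights proportional to $-(\nu\nu^\top)^{-1}\mu$, that is, $u_t=e(Y_t)$. We denote its price by $V^{\mathrm b}$.

With $\pi\coloneqq C^{-1}m$, we have
\begin{equation}\label{eq:grad}
\vartheta=\Gamma^\top\pi,\qquad a\nabla a=\Gamma^\top\operatorname{diag}(m_i')\,\pi .
\end{equation}
We write $\lambda_0\coloneqq a(0)$ and $\Delta\coloneqq\|\xi(0)\|$. Evaluating \eqref{eq:grad} at the spot, we find
\[
\Delta^2=\frac1{\lambda_0^2}\,\min_{s\in\R}\sum_{i,j}C_{ij}\,\pi_i\pi_j\,(m_i'-s)(m_j'-s).
\]
For uncorrelated assets, $\Delta^2$ is the variance of the carry skews under the weights $m_i^2/\lambda_0^2$.

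\subsection{Optimality of the Baseline}

\begin{theorem}\label{thm:rigid}
In the LV model with free allocation, suppose that the functions $\sigma_i$ are real-analytic and that at least two costs $\mu_i$ are non-zero. Consider a call with any $K>0$ and $T>0$. Then $V^{\mathrm b}=V$ if and only if $\sigma_i$ is constant for every $i$ with $\mu_i\ne0$.
\end{theorem}

\begin{proof}
If these volatilities are constant, so is $\theta$, and $J(u)\le\BS(\lambda_0)=V^{\mathrm b}$.

Conversely, suppose that the baseline is optimal, and let $X$ be the corresponding process. For a bounded progressive $\psi$ orthogonal to $e(Y)$, consider the strategy $(e+\epsilon\psi)/\|e+\epsilon\psi\|$. It changes $X_T$ by $\epsilon\int\psi\cdot dW+O(\epsilon^2)$ in every $L^p$. Since $X_T$ has no atoms and has all exponential moments, we can differentiate at $\epsilon=0$:
\begin{equation}\label{eq:foc}
\E\Big[\mathbf 1_{\{X_T>k\}}\,e^{\bs X_T}\int_0^T\psi_s\cdot dW_s\Big]=0 .
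\end{equation}

We fix $t=T-\tau$ and the event $\Omega_t\coloneqq\{X_t>k+1\}$, and we choose
\[
\psi_s\coloneqq\mathbf 1_{\{s>t\}}\mathbf 1_{\Omega_t}e^{-\bs X_t}\xi(Y_s),\qquad H\coloneqq\int_t^T\xi(Y_s)\cdot dW_s .
\]
The drift of $X$ is positive, so $\mathbb{Q}(\Omega_t\cap\{X_T\le k\})\le e^{-1/(2\tau)}$. Thus \eqref{eq:foc} shows that $\E[\mathbf 1_{\Omega_t}e^{\bs(X_T-X_t)}H]$ is exponentially small as $\tau\to0$.

Let $\mathbb{Q}'$ have density $\exp(\bs\int_t^Te(Y)\cdot dW-\bs^2\tau/2)$, and let $W'$ be the associated Brownian motion. We have just shown that $\E'[\mathbf 1_{\Omega_t}\exp(\bs\int_t^Ta(Y_s)\,ds)H]$ is exponentially small. Since $\xi\perp e$, we have $H=\int_t^T\xi(Y)\cdot dW'$. Moreover, by It\^o's formula,
\[
\exp\Big(\bs\int_t^Ta(Y_s)\,ds\Big)=1+\bs\tau a(Y_t)+\bs\int_t^T(T-s)\nabla a(Y_s)\cdot dW'_s+O(\tau^2),
\]
with a deterministic bound on the remainder. As $\nabla a\cdot\xi=\|\xi\|^2$, the It\^o isometry gives
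\[
\int_t^T(T-s)\,\E'\big[\mathbf 1_{\Omega_t}\|\xi(Y_s)\|^2\big]ds=O(\tau^{5/2}).
\]
Since $\xi$ is bounded and Lipschitz, and the two measures agree up to time $t$, we obtain $\E[\mathbf 1_{\Omega_t}\|\xi(Y_t)\|^2]=O(\sqrt\tau)$. By Fatou's lemma, $\xi(Y_T)=0$ almost surely on $\{X_T>k+1\}$. This event has positive probability, and $Y_T$ has a density by \eqref{eq:lamperti}. Hence the analytic field $\xi$ vanishes on a set of positive Lebesgue measure, and so everywhere.

By \eqref{eq:grad}, this means that
\[
\pi_i(z)\,\pi_j(z)\,\big(m_i'(z_i)-m_j'(z_j)\big)=0\qquad\text{for all }i,j\text{ and }z\in\R^n .
\]
Suppose that some $m_i$ is not constant. Then $\pi_i\not\equiv0$, because $\partial_{z_i}\pi_i=(C^{-1})_{ii}m_i'$. Since $m_i$ is bounded, $m_i'$ is not constant, so the last factor is not identically zero for $j\ne i$. By analyticity, $\pi_j\equiv0$ for all $j\ne i$. The relation $m=C\pi$ now reads $m_j(z_j)=C_{ji}m_i(z_i)$. It forces $C_{ji}=0$ and $m_j\equiv0$ for all $j\ne i$. Then only one cost is non-zero, a contradiction.
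\end{proof}

We used optimality only through \eqref{eq:foc}. Under the assumptions of the theorem, a sub-optimal baseline is therefore not even a stationary point.

\subsection{The Loss for Small Skews}

We now keep the strike and the maturity fixed, and replace each $\sigma_i(S)$ by $\sigma_i\big(S_0^i(S/S_0^i)^\epsilon\big)$. This preserves the spot volatilities and multiplies the spot skews by $\epsilon$. The constant $\Delta$ refers to $\epsilon=1$.

\begin{theorem}\label{thm:gap}
In the LV model with free allocation, consider a call with any $K>0$ and $T>0$, and let $v=v^{\lambda_0}$. As $\epsilon\downarrow0$,
\[
V-V^{\mathrm b}=\frac{(\epsilon\Delta)^2}{2\lambda_0}\,\mathcal{K}+o(\epsilon^2),\qquad\mathcal{K}\coloneqq\E\int_0^T(T-t)^2\,\frac{v_{xx}^2}{v_x}(t,B_t+\lambda_0t)\,dt .
\]
\end{theorem}

\begin{proof}
In the rescaled model $\theta_t=\vartheta(\epsilon Y_t)$. By \eqref{eq:lamperti}, the drift $b$ of $Y$ is bounded uniformly in $\epsilon\le1$, and $b_t-b_0=O(\epsilon)$ in every $L^p$. We write $a_t,e_t,\chi_t,\xi_t$ for the values of the fields at $\epsilon Y_t$, and we set $\tilde a_t\coloneqq a_t-\lambda_0$. Then
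\[
d\tilde a_t=\epsilon\big(\iota_t\,dt+(\chi_te_t+\xi_t)\cdot dW_t\big),\qquad\iota_t\coloneqq\nabla a(\epsilon Y_t)\cdot b_t+\tfrac\epsilon2\operatorname{Tr}\nabla^2a(\epsilon Y_t).
\]
The variables $\tilde a_t$, $\iota_t-\iota_0$ and $\chi_t-\chi_0$ do not depend on the strategy, and they are $O(\epsilon)$ in every $L^p$, uniformly in $t$.

Let $\tau\coloneqq T-t$ and $v_j\coloneqq\partial_x^jv$, and let $\mathcal{N}$ be the normal distribution function. We have
\begin{equation}\label{eq:delta}
v_1=\Pi\,\mathcal{N}\Big(\frac{x+\lambda_0\tau-k}{\sqrt\tau}+\bs\sqrt\tau\Big),\qquad\Pi\coloneqq\bs Ke^{\bs(x+\lambda_0\tau-k)+\bs^2\tau/2}.
\end{equation}
The ratios $(\mathcal{N}')^2/\mathcal{N}$ and $(\mathcal{N}'')^2/\mathcal{N}$ are bounded. Hence the functions
\begin{equation}\label{eq:bounds}
v_1,\qquad\tau v_2,\qquad\tau^2v_3,\qquad(\tau v_2)^2/v_1,\qquad(\tau^2v_3)^2/v_1
\end{equation}
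are bounded by a multiple of $e^{\bs x}$. Along $X^u$ they are bounded in every $L^p$, uniformly in $t$, $u$ and $\epsilon$.

\emph{An exact expansion.} Let $q\coloneqq u-e$, so that $u\cdot e=1-\frac12\|q\|^2$. Along $X^u$ we have $dv_j=v_{j+1}(f\,dt+u\cdot dW)$ with $f=\tilde a-\frac12a\|q\|^2$. The process
\[
\Psi_t\coloneqq v+\tau\tilde av_1+\tfrac\epsilon2\tau^2(\iota_0v_1+\chi_0v_2)
\]
tends to $\Phi(X_T)$ in $L^1$ as $t\to T$, and $\Psi_0$ does not depend on $u$. It\^o's formula gives
\begin{equation}\label{eq:expansion}
J(u)=\Psi_0+\E\int_0^T\Big(\epsilon\tau v_2\,\xi\cdot q-\tfrac12av_1\|q\|^2+\epsilon H_1\|q\|^2+\epsilon^2H_2\Big)dt,
\end{equation}
where, with $P\coloneqq\tau(\tilde a/\epsilon)v_2+\frac12\tau^2(\iota_0v_2+\chi_0v_3)$,
\[
H_1\coloneqq-\tfrac12(aP+\tau\chi v_2),\qquad H_2\coloneqq\epsilon^{-1}\big(\tilde aP+\tau(\iota-\iota_0)v_1+\tau(\chi-\chi_0)v_2\big).
\]
Both $H_1$ and $H_2$ are linear combinations of $v_1$, $\tau v_2$ and $\tau^2v_3$. Their coefficients do not depend on $u$ and are bounded in every $L^p$. Let $\mathcal{D}^2\coloneqq\E\int_0^Tv_1\|q\|^2dt$. By the Cauchy-Schwarz inequality,
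\begin{equation}\label{eq:H1}
\Big|\E\int_0^TH_1\|q\|^2dt\Big|\le\mathcal{D}\,\Big(\E\int_0^T\frac{H_1^2}{v_1}\|q\|^2dt\Big)^{1/2}.
\end{equation}

\emph{The remainders.} Consider a family of strategies with $\mathcal{D}=O(\epsilon)$. The function $v_1$ is positive and continuous for $t<T$, and the laws of $X^u_t$ are tight. Hence $q\to0$ in $dt\otimes\mathbb{Q}$-measure. It follows that both $X^u_t$ and $X^e_t$ converge in $L^2$ to $X^0_t\coloneqq e(0)\cdot W_t+\lambda_0t$. By uniform integrability, \eqref{eq:H1} is $o(\epsilon)$, and the values of $\E\int H_2\,dt$ for $u$ and for the baseline differ by $o(1)$. Therefore
\begin{equation}\label{eq:reduced}
J(u)-V^{\mathrm b}=\E\int_0^T\Big(\epsilon\tau v_2\,\xi\cdot q-\tfrac12av_1\|q\|^2\Big)dt+o(\epsilon^2).
\end{equation}

\emph{Upper bound.} We take strategies with $J(u)\ge\max\{V^{\mathrm b},V-\epsilon^3\}$. By \eqref{eq:expansion}, \eqref{eq:H1} and the bounds on \eqref{eq:bounds},
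\[
\tfrac12(\inf a)\,\mathcal{D}^2\le O(\epsilon)\,\mathcal{D}+O(\epsilon^2).
\]
Thus $\mathcal{D}=O(\epsilon)$ and \eqref{eq:reduced} applies. Its integrand is at most $\epsilon^2\tau^2v_2^2\|\xi\|^2/(2av_1)$. After division by $\epsilon^2$, the expected integral of this bound converges to $\Delta^2\mathcal{K}/(2\lambda_0)$.

\emph{Lower bound.} Let $p_t\coloneqq\tau(v_2/v_1)(t,X^0_t)>0$ and $\psi_t\coloneqq(p_t\wedge j)\,\xi_t/a_t$. For $u=(e+\epsilon\psi)/\|e+\epsilon\psi\|$ we have $q=\epsilon\psi+O(\epsilon^2)$, and \eqref{eq:reduced} gives
\[
\frac{J(u)-V^{\mathrm b}}{\epsilon^2}\longrightarrow\frac{\Delta^2}{\lambda_0}\,\E\int_0^Tv_1(t,X^0_t)\Big(p_t(p_t\wedge j)-\tfrac12(p_t\wedge j)^2\Big)dt .
\]
As $j\to\infty$ the right side increases to $\Delta^2\mathcal{K}/(2\lambda_0)$.
\end{proof}

Numerically $\sup\mathcal{N}'/\sqrt{\mathcal{N}}<0.64$, and $\Pi(t,X^0_t)$ is a martingale. Hence \eqref{eq:delta} gives, for every strike,
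\[
\mathcal{K}\le\tfrac12\bs Fe^{\bs\lambda_0T}\,T^2\big(0.64+\bs\sqrt T\big)^2 .
\]
The contract studied by \citet{Daluiso21} has $\bs=5\%$ and $T=2$. We do not have their market data, so we take for illustration $F=1$, $\lambda_0=0.25$ and $\epsilon\Delta=2\%$ per year. The leading term of the loss is then below $4.2\times10^{-5}$, while their reported Monte Carlo error is $5\times10^{-5}$. This supports their suggestion that the gain over the baseline is hidden by simulation noise.

The proof also gives $V=\Psi_0+O(\epsilon^2)$, that is,
\[
\li=\lambda_0+\frac{\epsilon T}2\Big(\iota_0+\chi_0\frac{v_2}{v_1}(0,0)\Big)+O(\epsilon^2).
\]
For $k=0$ and small $T$ the ratio $v_2/v_1$ is of order $T^{-1/2}$, while $\eta$ is proportional to $\epsilon$. Taking a model with $\chi_0\neq0$, we see that the order $\eta\sqrt T$ in Corollary~\ref{cor:calls} cannot be improved.

\subsection{The Loss Away from the Money}

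\begin{proposition}\label{prop:otm}
In the LV model with free allocation, for a call with fixed $k>0$,
\[
\lim_{T\to0}\frac V{V^{\mathrm b}}=e^{\Lambda(k)-\Lambda_e(k)}.
\]
As $k\to0$ the exponent equals $\Delta^2k^3/(6\lambda_0)+O(k^4)$. For each $k>0$ the limit is unbounded over LV models with two uncorrelated assets.
\end{proposition}

\begin{proof}
The limit follows from Theorem~\ref{thm:general}. For a unit-speed curve let $q\coloneqq\dot\gamma-e(\gamma)$. An integration by parts gives
\[
\int_0^k\vartheta(\gamma)\cdot\dot\gamma\,ds=k\lambda_0+\int_0^k\Big((k-s)(\chi+\xi\cdot q)-\tfrac12\big(a+(k-s)\chi\big)\|q\|^2\Big)ds .
\]
By Gronwall's lemma, $\gamma$ stays within $O(\int\|q\|\,ds)$ of the integral curve of $e$. Subtracting the same identity for that curve, we obtain
\[
\int_0^k\vartheta(\gamma)\cdot\dot\gamma\,ds-\Lambda_e(k)=\int_0^k\Big((k-s)\,\xi(0)\cdot q-\tfrac12\big(\lambda_0+O(k)\big)\|q\|^2+O(k^2)\|q\|\Big)ds .
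\]
The integrand is at most $(k-s)^2\Delta^2/(2\lambda_0)+O(k^3)$. This value is reached, up to $O(k^3)$, when $\dot\gamma$ is the unit vector along $\vartheta(\gamma)+(k-s)\xi(\gamma)$. Integration proves the expansion.

For the last claim we take $\Gamma$ equal to the identity, negative costs, and $\rho\in(0,1)$. Let $m_1\equiv4\rho$. Let $m_2$ be smooth and non-decreasing, equal to $\rho$ for $z\le k/3$ and to $1/\rho$ for $z\ge k/2$. These functions define an LV model through $\sigma_i=-\mu_i/m_i$ and $\log(S^i/S^i_0)=\int_0^{z_i}\sigma_i\,dz$. The baseline curve is the segment with direction $(4,1)$, along which $z_2<k/3$. Hence $\Lambda_e(k)=\sqrt{17}\,\rho k$. The segment with direction $(0,1)$ shows that $\Lambda(k)\ge k/(2\rho)$. We let $\rho\to0$.
\end{proof}

\section{Conclusion and Further Developments}

We have reduced the worst-case pricing of options with admissible payoffs on a TVS to an isoperimetric problem for the carry field, with an explicit error. In the LV model with free allocation the limiting strategy solves an ordinary differential equation. It rotates the basket at a rate set by the correlations and by the differences between carry skews, and it agrees with the baseline at maturity. For calls, the loss of the baseline is quadratic in the dispersion $\Delta$ when skews are small. In the short-maturity limit the relative loss is cubic in the moneyness near the money, and it can be arbitrarily large at any given positive moneyness.

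We do not obtain an exact price at a finite strike and maturity, and the constants in Theorem~\ref{thm:main} are not optimized. Theorem~\ref{thm:wings} and the results of Section~\ref{sec:baseline} are proved for time-homogeneous coefficients and a free allocation. Natural next steps are the term of order $T$ in the implied carry away from the money, and a cap on leverage, under which the volatility of the fund is no longer constant.

\end{document}
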